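# Time-adaptive strategies nearly match uncongested history-adaptive strategies for any fixed number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the value of history for multicriterion routing in stochastic time-dependent networks. Suppose that a strategy uses history only at node-time pairs that it visits with probability at most $\delta$, and that trips have at most $H$ arcs. For any fixed number of criteria, we show that a time-adaptive strategy reproduces all its expected values within $\delta\,(H/\delta)^{o(1)}$ times the spread of each criterion. This is optimal up to the subpolynomial factor, and holds in every finite-horizon Markov decision process with finitely many states and actions. The proof is topological and does not give a polynomial algorithm.

**Keywords:** Multiple objective programming, stochastic time-dependent networks, time-adaptive strategies, history-adaptive strategies, purification.

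## 1 Introduction

A traveller in a *stochastic time-dependent* (*STD*) network may revise the route during the trip. Under the *time-adaptive* model of Hall [8], the next arc depends on the current node and time. Under the *history-adaptive* model of Opasanon and Miller-Hooks [14], it may also depend on earlier arrival times. Pretolani, Nielsen, Andersen and Ehrgott [16] proved that the two models have the same extreme nondominated points, and showed by example that history can help between those points. They gave no bound on how much it can help.

The question matters because time-adaptive strategies are compact but hard to optimize. Nielsen, Andersen and Pretolani [13] developed a two-phase method for two criteria. For Markov decision processes (MDPs), the corresponding feasibility problem is NP-complete [2], and Khonji [9] gives an approximation scheme for one constraint under a locality assumption. The scheme of McMahan [12] needs no such assumption, but returns history-dependent strategies.

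Three lines of work come closest to an answer.

- Feinberg and Piunovskiy [6], extending Dvoretzky, Wald and Wolfowitz [5], show that deterministic Markov strategies lose nothing if the initial and transition distributions are atomless; see also [4]. This gives no error bound for a discrete network.
- With $r$ constraints, randomizing in $r$ states suffices, see e.g. [7]. These states may be visited with probability one, so rounding them may be very costly.
- Chen et al. [1] turn a flow to $k$ sinks into one with a single successor per node, increasing congestion by a factor of at most $1+\ln k$. Their arcs are deterministic and carry no costs.

In this paper we show that history helps substantially only if it is used at a frequently visited node-time pair. Let $\delta$ bound the probability of visiting each pair where history is used, and let trips have at most $H$ arcs. For any fixed number $r$ of criteria, we reproduce all expected values *exactly* with a strategy that has no memory and randomizes at no more than $r$ pairs. Each of these is visited with probability at most
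$$\delta\cdot\exp\big(C_r\,(\ln(r+H/\delta))^{1-1/r}\big).$$
Rounding them gives a time-adaptive strategy with an error of the same order. Relative to the spread of each criterion, the error is $\delta^{1-o(1)}$ whenever $H$ is polynomial in $1/\delta$. In that range, independent random rounding can have constant error. We make no assumption on the topology or on the shape of the travel time distributions.

Two ideas in the proof have classical sources. The use of homology to split a network in prescribed proportions goes back to Lovász [11], and the complementarity between tolls and ties is in the spirit of Lemke [10].

Section 2 gives the model and a running example. Section 3 contains the main theorems, and Section 4 discusses their computational meaning. Section 5 lists conclusions and open questions. Appendix A proves a combinatorial lemma, and Appendix B gives a lower bound.

## 2 STD networks, flows, and congestion

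We work with the time-expanded hypergraph of the network [15]. From now on a *node* is a pair consisting of a location and a time. A *hyperarc* $e\in E$ leaving a node has a distribution $p_e$ over later nodes and a vector $c(e)\in\mathbb R^r$ of expected costs, where $r\ge2$. Travel time is one possible cost. As in [16], the outcome of a hyperarc is independent of the past. Every trip starts at the node $o$ and reaches the destination after at most $H$ hyperarcs. We use only that the hypergraph is finite and acyclic, so the model includes all finite-horizon MDPs with finitely many states and actions.

A *strategy* selects the next hyperarc, possibly at random, as a function of the trip so far. It is *Markov* if it looks only at the current node. A *history-adaptive strategy* (HAS) is a deterministic strategy. A *time-adaptive strategy* (TAS) is a deterministic Markov strategy.

Let $x(e)$ be the probability that a strategy $S$ uses $e$, and $x(v)$ the probability that it visits $v$. At each node other than the destination nodes,
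$$x(v)=\sum_{e\text{ leaving }v}x(e)=\mathbf 1_{\{v=o\}}+\sum_e x(e)\,p_e(v).\tag{1}$$
The *label* of $S$ is $\lambda(S)=\sum_e x(e)c(e)$. A *flow* is a nonnegative solution of (1). Every flow is generated by the Markov strategy that selects $e$ at $v$ with probability $x(e)/x(v)$, as induction on time shows; cf. [3].

A node is *split* if at least two hyperarcs leaving it have positive flow. The *congestion* of $S$ is the largest value of $x(v)$ over its split nodes, or zero if there are none. The split nodes of a HAS are exactly those where its decision depends on history. Other nodes may be visited with any probability.

The *spread* $R_k$ of criterion $k$ is the largest difference between the expected remaining costs of two strategies started at the same node.

**Example 1** Let $q$ be even. The first arc has equally likely travel times $1,\dots,q$. From its end, the traveller may go to any of $q$ locations forming layer 1, arriving at time $q+1$. There are $q^2$ layers of $q$ locations, and consecutive layers are completely joined by arcs of duration one. Half of the locations in the last layer reach the destination in time 1 at cost 1. The others do so in time 2 at cost 0. All other costs are zero, so $R_1=R_2=1$.

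Choosing every successor uniformly at random gives congestion $1/q$. The label is the midpoint of the two extreme labels. Both standard ways of rounding this strategy can fail.

First, the same label is obtained by sending everyone to one location and tossing a coin there. This strategy has only one split node, but rounding it causes an error of $1/2$.

Second, we may draw one successor for each node independently. Two separate trips then merge with probability $1/q$ per layer. All trips merge with probability at least $1-q^2e^{-q}$, and the error is again $1/2$. □

## 3 Removing history from uncongested strategies

**Theorem 1** *For each $r\ge2$ there is a constant $C_r$ with the following property. Let $S$ be a strategy of congestion at most $\delta\in(0,1]$ in a network with $r$ criteria, and put*
$$\nu=\min\{|E|,\ r+H/\delta\},\qquad A=\exp\big(C_r(\ln\nu)^{1-1/r}\big).$$
*Then some Markov strategy $S'$ has label $\lambda(S)$, at most $r$ split nodes, and congestion at most $A\delta$.*

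**Theorem 2** *Under the assumptions of Theorem 1, $\lambda(S)$ is a convex combination of labels of time-adaptive strategies $T$, each of which satisfies*
$$|\lambda^k(T)-\lambda^k(S)|\le rA\delta R_k,\qquad k=1,\dots,r.$$

**Proof** Draw the successors of the split nodes of $S'$ independently before departure. This gives a random TAS $T$. No node is visited twice, so the mean of $\lambda(T)$ is $\lambda(S')$. For each outcome $T$, trips under $T$ and $S'$ can be coupled to agree until they reach a split node of $S'$. This happens with probability at most $rA\delta$, and the expected remaining costs then differ by at most $R_k$. ■

Thus $T$ can also be chosen no worse than $S$ in any one prescribed criterion. Theorem 2 is a local version of the convex hull theorem in [16]: the label of $S$ is an average of *nearby* time-adaptive labels.

**Example 1 (continued)** Theorem 2 gives an error of $q^{-1+o(1)}$. Here $q$ disjoint routes through the layers would even give the exact label. That argument breaks down once random delays move travellers between routes, whereas the theorem requires only low congestion. □

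The rest of this section proves Theorem 1. We first reduce to few binary decisions.

**Lemma 1** *Some flow with label $\lambda(S)$ and congestion at most $\delta$ satisfies $\sum_v(q_v-1)\le\nu$. The sum is over its split nodes, and $q_v$ is the number of hyperarcs it uses at $v$.*

**Proof** Among such flows choose one using the fewest hyperarcs. Consider the polytope of flows that use only these hyperarcs, have the same label, and satisfy $x(v)\le\delta$ at the split nodes of the chosen flow. By minimality, a vertex of this polytope uses all these hyperarcs. Their number is therefore at most the number of nontrivial equations (1), plus $r$, plus the number of tight bounds. At most $H/\delta$ bounds are tight, so $\sum_v(q_v-1)\le r+H/\delta$. The bound $|E|$ is immediate. ■

Delete the hyperarcs that this flow does not use. Replace each split node by a chain of $q_v-1$ binary *choices*: take the first hyperarc or go on, take the second or go on, and so forth. Number the choices $1,\dots,n$ so that trips meet them in increasing order. We have $n\le\nu$, and may assume $n>r$.

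A point $z\in[0,1]^n$ describes the strategy that takes option 1 at choice $i$ with probability $z_i$. Let $\lambda(z)$ be its label and $m_i(z)$ its probability of reaching $i$. These functions are affine in each coordinate, and $m_i$ depends only on $z_1,\dots,z_{i-1}$. The flow of Lemma 1 gives a point $z^*$ with
$$\lambda(z^*)=\lambda(S),\qquad m_i(z^*)\le\delta\quad\text{for all }i.$$

For $\pi\in\{0,1\}^n$, let $\pi\oplus U$ be obtained by reversing the choices in $U$. The two strategies agree until the trip first meets $U$. Hence
$$m_i(\pi\oplus U)\le m_i(\pi)+\sum_{u\in U}m_u(\pi).\tag{2}$$

Call a face of the cube *light* if it has dimension at most $r$ and $m_i\le A\delta$ throughout the face for each free coordinate $i$. It suffices to find a point of a light face with label $\lambda(z^*)$. Indeed, an original node is then split only if its chain leads to a fractional choice. The first such choice is reached whenever the node is visited.

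The plan is as follows. Weighted sum scalarizations, with weights of both signs, give strategies whose labels surround $\lambda(z^*)$. To join them continuously we must reverse choices at which the two options tie, but we may do so only where the choice is rarely reached. We therefore keep both versions of a tied choice and charge a toll on it. This creates further ties and further tolls. Eventually some tolled choice is rarely reached, and we join the two versions there. The next lemma makes these joins consistent when several parameters vary at once.

**Lemma 2** *If $C_r$ is large enough, then for every probability vector $w\in\mathbb R^n$ one can declare each choice* switchable *or not at each $\pi\in\{0,1\}^n$ so that the following hold.*

*(a) Whether $i$ is switchable at $\pi$ depends only on $w$ and $\pi_1,\dots,\pi_{i-1}$. If it is, then $w_i>0$ and $m_i(\pi)\le A\delta$.*

*(b) Let $\pi^*\in\{0,1\}^n$ satisfy $\sum_iw_im_i(\pi^*)\le3\delta$. Let the sets $U_i\subseteq\{1,\dots,i-1\}$ satisfy $|U_i|\le r-1$ and $U_{i+1}\subseteq U_i\cup\{i\}$. Call $i$* blocked *if all members of $U_i$ are switchable at all the points $\pi^*\oplus U$ with $U\subseteq U_i$, while $i$ fails to be switchable at one or more of these points. Then the blocked choices have total weight at most $1/(2r)$.*

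The proof is in Appendix A.

**Proof of Theorem 1** Fix $\eta\in(0,1)$, and choose $\mu$ with $\delta\mu>1+\max_z\|\lambda(z)-\lambda(z^*)\|_1$. Write $|y|=\sum_iy_i$ and let
$$P=\{(\theta,y):\ \theta\in[-1,1]^r,\ y\in\mathbb R^n_+,\ |y|\le\mu\}.$$

*Step 1: scalarizations with tolls.* For $p=(\theta,y)\in P$, consider maximizing
$$J_p(z)=\theta\cdot\lambda(z)-\sum_iy_im_i(z)+\sum_i\varepsilon_iz_im_i(z).$$
Here $y_i$ is a toll for reaching choice $i$, and $\varepsilon_i$ is a bonus for its option 1. The vector $\varepsilon$, with $\|\varepsilon\|_1\le\eta$, is fixed below.

This is a dynamic program. Let $g_i(p)$ be the value of option 1 at $i$ minus the value of option 0, both with optimal continuation. Call $z$ *optimal for $p$* if $z_i=1$ whenever $g_i(p)>0$ and $z_i=0$ whenever $g_i(p)<0$. Such a $z$ maximizes $J_p$. Comparison with $z^*$ gives
$$\theta\cdot\big(\lambda(z)-\lambda(z^*)\big)\ \ge\ \sum_iy_im_i(z)-\delta|y|-\eta.\tag{3}$$

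For $\pi\in\{0,1\}^n$, define $g_i^\pi(p)$ in the same way with continuation $\pi$. By backward induction, $\pi$ is optimal for $p$ exactly when $(2\pi_i-1)g_i^\pi(p)\ge0$ for all $i$. In that case $g_i^\pi(p)=g_i(p)$.

Each $g_i^\pi$ is affine in $p$. Its constant term is $\varepsilon_i$ plus a linear combination of $\varepsilon_{i+1},\dots,\varepsilon_n$, so the constant terms are an invertible linear image of $\varepsilon$. Also, $P$ is a simple polytope. For almost every $\varepsilon$ the following therefore holds for all $\pi$ and $p$: among the facet equations of $P$ and the equations $g_i^\pi=0$, those satisfied at $p$ have linearly independent gradients. Indeed, each of the finitely many dependent systems is solvable only for a null set of constant terms. Fix such an $\varepsilon$.

*Step 2: a chain of optimal strategies.* For $K\subseteq\{1,\dots,n\}$ put
$$C(\pi,K)=\{p\in P:\ \pi\text{ is optimal for }p,\ \ g_i(p)=0\ (i\in K),\ \ y_i=0\ (i\notin K)\}.$$
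This set does not change if coordinates of $\pi$ in $K$ are reversed. By Step 1 it is empty or a simple polytope of dimension $r$. Each facet is given by exactly one further equation:

- $y_i=0$ for some $i\in K$, or $g_i^\pi=0$ for some $i\notin K$;
- $\theta_k=\pm1$ for some $k$ (a *side* facet);
- $|y|=\mu$ (a *top* facet).

Triangulate $P$ so that all these polytopes are subcomplexes. For $y\ne0$ put $w(p)=y/|y|$. Take the triangulation so fine that, on every simplex meeting $\{|y|\ge\eta\}$, the vector $w$ is defined and each of its coordinates varies by at most $\delta/(3n)$.

We use cellular chains modulo 2 on $P\times[0,1]^n$. A cell is the product of a simplex and a face of the cube. Let $[C]$ be the sum of the $r$-simplices in $C$, and put
$$\gamma=\sum_{\pi,K}[C(\pi,K)]\times\{\pi\}.$$
For $i\in K$, the facet $y_i=0$ of $C(\pi,K)$ equals the facet $g_i^\pi=0$ of $C(\pi,K\setminus\{i\})$. These cancel in $\partial\gamma$, leaving only side and top facets.

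Grouping the vertices $\pi$ that agree outside $K$, we write both $\gamma$ and $\partial\gamma$ as sums of *packets*
$$\Delta\times\kappa_1\times\dots\times\kappa_n.$$
Here $\Delta\subseteq C(\pi,K)$ is a simplex, $\kappa_i=\{0\}+\{1\}$ for $i\in K$, and $\kappa_i=\{\pi_i\}$ otherwise. For $\gamma$, the simplex has dimension $r$. For $\partial\gamma$, it has dimension $r-1$ and lies in a side or top facet.

*Step 3: joining the versions.* At a vertex $(p,\pi)$, use the switching rule of Lemma 2 for $w(p)$. If $y=0$, nothing is switchable. Call a cell *$i$-switchable* if $i$ is switchable at all its vertices. This depends only on its projection to $P\times[0,1]^{i-1}$.

Define a linear map $h_i$ on chains as follows. If a cell is $i$-switchable and its $i$th cube factor is $\{1\}$, replace that factor by $[0,1]$. Send all other cells to zero. The maps
$$\varphi_i=\mathrm{id}+\partial h_i+h_i\partial,\qquad\Phi=\varphi_n\circ\dots\circ\varphi_1$$
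commute with $\partial$.

Let $\alpha$ be a cell of $\Delta\times[0,1]^{i-1}$, and let $\beta=\kappa_{i+1}\times\dots\times\kappa_n$. If $i\notin K$, then $y_i=0$ on $\Delta$. No face of $\alpha$ is then $i$-switchable, so $\varphi_i$ fixes $\alpha\times\kappa_i\times\beta$. If $i\in K$, direct calculation gives
$$\varphi_i(\alpha\times\kappa_i\times\beta)=
\begin{cases}
0&\text{if }\alpha\text{ is }i\text{-switchable},\\
\big(\alpha\times\kappa_i+\sum_{\alpha'}\alpha'\times[0,1]\big)\times\beta&\text{otherwise},
\end{cases}$$
where $\alpha'$ ranges over the $i$-switchable facets of $\alpha$.

Consequently, each cell in the image of a packet under $\Phi$ is the last term of a sequence $\alpha_0=\Delta,\alpha_1,\dots,\alpha_n$ such that, for every $i$:

1. $\alpha_{i-1}$ is not $i$-switchable;
2. $\alpha_i$ is $\alpha_{i-1}\times\{0\}$, or $\alpha_{i-1}\times\{1\}$, or $\alpha'\times[0,1]$ for an $i$-switchable facet $\alpha'$ of $\alpha_{i-1}$.

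All terms have the dimension of $\Delta$. By property 2, each free cube coordinate of a term is switchable at all vertices of that term. The cube factor of $\alpha_n$ is thus a light face, by Lemma 2(a). Moreover, coordinates outside $K$ keep their values. Hence $z$ is optimal for $p$ at every point $(p,z)\in\alpha_n$.

*Step 4: the boundary.* Consider such a sequence for a packet of $\partial\gamma$. We claim that every $(p,z)\in\alpha_n$ with $|y|\ge\eta$ satisfies
$$\sum_iy_im_i(z)>2\delta|y|.\tag{4}$$

Suppose not. Since the $m_i$ are affine in each coordinate, (4) also fails at some vertex $\pi^*$ of the cube factor of $\alpha_n$. By fineness of the triangulation, $\sum_iw_i(p')m_i(\pi^*)\le3\delta$ for each of the $r$ vertices $p'$ of $\Delta$.

Let $U_i$ be the set of free cube coordinates of $\alpha_{i-1}$. These sets satisfy the hypotheses of Lemma 2(b). The vertices of the cube factor of $\alpha_{i-1}$ are the restrictions of the points $\pi^*\oplus U$, $U\subseteq U_i$. By properties 1 and 2, every choice $i$ is blocked for $w(p')$ for some vertex $p'$ of $\Delta$. Lemma 2(b) yields
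$$\sum_i\min_{p'}w_i(p')\le r\cdot\frac1{2r}=\frac12.$$
By fineness, the left side is at least $1-\delta/3\ge2/3$. This contradiction proves (4).

If $|y|=\mu$, then (3) and (4) give $\theta\cdot(\lambda(z)-\lambda(z^*))>\delta\mu-1$, contrary to the choice of $\mu$. So $\Phi$ annihilates the packets of top facets. On the support of $\partial\Phi\gamma=\Phi\partial\gamma$ we therefore have
$$\|\theta\|_\infty=1,\qquad\theta\cdot\big(\lambda(z)-\lambda(z^*)\big)\ge-2\eta.\tag{5}$$
The inequality follows from (3) and (4) if $|y|\ge\eta$, and from (3) alone otherwise.

*Step 5: degree.* Let $\mathrm{pr}$ be the chain map induced by projection to $P$. It annihilates cells with a free cube coordinate, so $\mathrm{pr}\,h_i=0$ and $\mathrm{pr}\,\Phi\gamma=\mathrm{pr}\,\gamma$. In $\mathrm{pr}\,\gamma$ the terms with $K\ne\emptyset$ cancel in pairs. The polytopes $C(\pi,\emptyset)$ cover $[-1,1]^r\times\{0\}$, and have disjoint relative interiors by Step 1. It follows that the map $(p,z)\mapsto\theta$ sends the cycle $\partial\Phi\gamma$ to the nonzero class of $H_{r-1}(\mathbb R^r\setminus\{0\};\mathbb Z/2)$.

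Put $F(p,z)=\lambda(z)-\lambda(z^*)+3\eta\theta$. By (5), $\theta\cdot F>0$ on the support of this cycle. The linear homotopy from $\theta$ to $F$ avoids zero there, so $F$ also sends the cycle to the nonzero class. Since the cycle bounds $\Phi\gamma$, the map $F$ must vanish somewhere on the support of $\Phi\gamma$.

We obtain a point $z$ of a light face with $\|\lambda(z)-\lambda(z^*)\|_\infty\le3\eta$. The union of the light faces is compact and does not depend on $\eta$. Letting $\eta\to0$ completes the proof. ■

## 4 Computational issues

Theorem 2 gives a test for the existence of good time-adaptive strategies that requires no enumeration.

**Corollary 1** *Let $b\in\mathbb R^r$ and $\delta\in(0,1]$. Suppose that some flow satisfies $\sum_ex(e)c(e)\le b$, and $x(v)\le\delta$ at every node with more than one outgoing hyperarc. Then some TAS $T$ satisfies $\lambda^k(T)\le b_k+rA\delta R_k$ for all $k$.*

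**Proof** Apply Theorem 2 to the Markov strategy generating the flow. ■

The hypothesis is feasibility of a linear program. Without the bounds $x(v)\le\delta$, the same program is a relaxation of both routing models. The two programs thus give inner and outer estimates of the attainable budgets, including those far from any extreme label. Nodes that every strategy visits frequently, such as the origin, can be handled by fixing their successors before applying the corollary.

The test does not produce the strategy $T$. The chain in our proof may have exponentially many cells, and we do not know how to find the required face in polynomial time.

## 5 Final remarks

For a fixed number $r$ of criteria and a strategy of congestion at most $\delta$, we have established the following.

- Its label is attained exactly by a Markov strategy with at most $r$ split nodes and congestion $\delta\,(H/\delta)^{o(1)}$.
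- Its label is attained by a TAS up to $\delta\,(H/\delta)^{o(1)}$ times the spread of each criterion.
- An error of order $\delta$ is unavoidable, already for two criteria (Appendix B).

Three questions remain open. Can the factor $A$ be replaced by a constant depending only on $r$? What is the right dependence on $r$, for which our constants are poor? Can the strategy of Theorem 2 be found in polynomial time? The factor $A$ comes only from Lemma 2, so a better switching rule would immediately improve both theorems.

## Appendix A: the switching rule

We prove Lemma 2. A fixed threshold on $m_i$ is not suitable, because reversing a few switchable choices can push many later ones over the threshold. We therefore raise the threshold after stretches of frequently reached choices, measured on several scales.

**The rule.** Put $d=r-1$ and $L=\lceil(\ln n)^{1/r}\rceil$. Let $B$ be the least integer with
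$$B\ge2^{r+3}r^3(L+1)^3,\qquad B^L\ge4rn.$$
Put $N=B^L$ and $\tau=3\delta B^{2r}$.

Call the nonnegative integers *slots*. Starting from slot 0, give $\lfloor Nw_1\rfloor$ consecutive slots to choice 1, the next $\lfloor Nw_2\rfloor$ to choice 2, and so on. All owned slots are below $N$. A choice that owns slots *starts* at the first of them. A slot is *marked for $\pi$* if it has an owner $i$ with $m_i(\pi)>\tau$. A *block of order $\ell$* is an interval $[tB^\ell,(t+1)B^\ell)$, where $t\ge0$ is an integer.

For $j=1,\dots,d$, let $a_j(\pi,s)$ be the largest integer $a\ge0$ such that the block of order $a+2j$ containing $s$ has at least $B^a$ marked slots up to and including $s$. Put $a_j(\pi,s)=-1$ if there is none. Then $-1\le a_1\le\dots\le a_d\le L$. Define the *level*
$$k(\pi,s)=\sum_{j=1}^d\big(a_j(\pi,s)+1\big)(L+2)^{j-1}.$$
Levels order the vectors $(a_d,\dots,a_1)$ lexicographically. Declare $i$ switchable at $\pi$ if it owns a slot $s$ with
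$$m_i(\pi)\le\tau\,r^{k(\pi,s)}.$$

Part (a) follows, since these thresholds are at most
$$3B^{2r}r^{(L+2)^{r-1}}\delta\le\exp\big(C_r(\ln n)^{1-1/r}\big)\,\delta\le A\delta$$
for a suitable $C_r$. For part (b), we count the slots owned by blocked choices.

**Describing a blocked slot.** Let $s$ belong to a blocked choice $i$. Select $U\subseteq U_i$ such that $i$ is not switchable at $\pi=\pi^*\oplus U$. Abbreviate $a_j=a_j(\pi,s)$ and $k=k(\pi,s)$. Then $m_i(\pi)>\tau r^k$. In particular $s$ is marked for $\pi$, all $a_j$ are nonnegative, and $k\ge1$.

For $1\le j\le d$, let $I_j$ be the block of order $a_j+2j+1$ containing $s$. Maximality of $a_j$ gives:
$$\text{fewer than }B^{a_j+1}\text{ slots of }I_j\text{ up to and including }s\text{ are marked for }\pi.\tag{6}$$
Put $I_0=\{s\}$, and let $I_{d+1}$ be the set of all slots. These intervals are nested.

The members of $U$ are switchable, so they own slots, all of which precede $s$. Since $|U|\le d$, there is a $j\in\{0,\dots,d\}$ such that none of them starts in $I_{j+1}\setminus I_j$. Fix such a $j$. Let $\rho$ be obtained from $\pi^*$ by reversing the members of $U$ that start before $I_{j+1}$. Then $\pi=\rho\oplus U'$, where all members of $U'$ start in $I_j$. Hence $\pi$ and $\rho$ mark the same slots before $I_j$.

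For $1\le h\le d$ and $0\le a\le L$, a *trigger of type $(h,a)$* is the $B^a$-th slot marked for $\rho$ in a block of order $a+2h$.

**Claim** *Either $s$ is marked for $\rho$, or $j\ge1$ and $I_j$ contains a trigger of some type $(h,a)$ with $a\ge a_j$.*

**Proof** If $j=0$, then $\rho=\pi$ and $s$ is marked. Suppose that $j\ge1$ and $m_i(\rho)\le\tau$. Some $u\in U'$ has $m_u(\rho)>\tau r^{k-1}$, since otherwise (2) would give
$$m_i(\pi)\le\tau+(r-1)\tau r^{k-1}\le\tau r^k.$$
As $i$ is blocked, $u$ is switchable at $\rho$. So $u$ owns a slot $s'$ with $k(\rho,s')\ge k$, and this slot lies in $I_j$. By the lexicographic order, one of two cases holds.

In the first case $a_j(\rho,s')=a_j$. The block of order $a_j+2j$ containing $s'$ lies in $I_j$, and it contains a trigger of type $(j,a_j)$.

In the second case $a:=a_h(\rho,s')>a_h$ for some $h\ge j$. The block of order $a+2h$ containing $s'$ then contains $I_j$. In this block, $\pi$ marks fewer than $B^a$ slots up to $s$. Therefore $\rho$ marks fewer than $B^a$ slots before $I_j$, but at least $B^a$ up to $s'$. So $I_j$ contains a trigger of type $(h,a)$, and $a>a_h\ge a_j$. ■

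**Counting.** Call $s$ *local* if $j<d$ and $I_{j+1}$ has order at most $L$. Otherwise call it *global*.

We first count local slots. Given $I_{j+1}$, there are at most $2^r$ possibilities for $\rho$. Indeed, if $i_0$ owns the first slot of that block, then $\rho$ differs from $\pi^*$ only on $U_{i_0}\cup\{i_0\}$.

Fix $j$, $a_j$ (if $j\ge1$), $a_{j+1}$, the block $I_{j+1}$, and $\rho$. Put $M=B^{a_{j+1}+1}$. If $j=0$, then (6) leaves at most $M\le|I_1|/B$ possibilities for $s$.

If $j\ge1$, then by (6) fewer than $M$ slots of $I_{j+1}$ preceding $I_j$ are marked for $\rho$. Among the blocks of order $a_j+2j+1$ in $I_{j+1}$ with this property, set aside the last one. All marked slots in the others are among the first $M$ marked slots of $I_{j+1}$. Successive triggers of type $(h,a)$ are at least $B^a$ apart in the list of marked slots. So these blocks contain at most $M/B^{a_j}$ triggers of each type with $a\ge a_j$. By the claim, the number of possibilities for $s$ is at most
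$$|I_j|+M+d(L+1)\frac{M}{B^{a_j}}|I_j|\ \le\ r(L+1)\frac{M}{B^{a_j}}|I_j|\ =\ r(L+1)\frac{|I_{j+1}|}{B}.$$

There are at most $r(L+1)^2$ choices of $(j,a_j,a_{j+1})$, and the blocks of each relevant order partition $[0,N)$. Thus the number of local slots is at most
$$2^rr^2(L+1)^3\frac NB\le\frac N{8r}.$$

For a global slot, $I_{j+1}$ begins at 0, so $\rho=\pi^*$. Let $M^*$ be the number of slots marked for $\pi^*$. The hypothesis of (b) gives $M^*\le3\delta N/\tau=NB^{-2r}$. There are at most $M^*/B^a$ triggers of type $(h,a)$, and $|I_j|\le B^{a_j+2d+1}$. We apply the claim and sum over $(j,a_j)$ and the trigger types. The number of global slots is at most
$$M^*+d^2(L+1)^2B^{2d+1}M^*\le r^2(L+1)^2\frac NB\le\frac N{8r}.$$

Blocked choices therefore own at most $N/(4r)$ slots. Each choice $i$ owns more than $Nw_i-1$ slots, so their total weight is at most $1/(4r)+n/N\le1/(2r)$. This proves Lemma 2. ■

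## Appendix B: a lower bound

The following network adapts the merging construction of [16].

**Theorem 3** *For each $\delta=1/q$, with $q$ a positive integer, there is a bicriterion STD network with $R_1=R_2=1$ and a HAS of congestion $\delta$ such that every TAS is worse by at least $\delta/2$ in one criterion.*

**Proof** The first arc has equally likely travel times $1,\dots,2q$. The second arc takes time 2 when entered at an odd time, and time 1 otherwise. Its end is thus reached at $q$ equally likely times. From there the traveller takes either a direct arc, with time 1 and cost 1, or a detour, with time 2 and cost 0. All other costs are zero.

Consider the HAS that takes the detour exactly when the first arc took time 1. It has one split node, visited with probability $\delta$, and it takes the detour with probability $\delta/2$. Under a TAS this probability is a multiple of $\delta$. If it is zero, expected cost is larger by $\delta/2$. Otherwise expected time is larger by at least $\delta/2$. ■
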